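# A Short Regret Analysis for the Federated $\mathcal X$-armed Bandit with Flexible Personalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Arabzadeh, Grant and Leslie bound the expected regret of their personalised federated algorithm PF-XAB by $\widetilde{\mathcal O}(T^{(d'+2)/(d'+3)})$, where $d'$ is the largest near-optimality dimension among the clients. This paper gives a simpler proof, for the same algorithm, any number of clients and any level of personalisation. We treat PF-XAB as an explore-then-commit method. A single lemma bounds the length of a phase and its probability of failure, and the theorem follows by summation. At three points the printed text differs from what the original proof uses. We follow the proof, and show by example that the bound is false otherwise.

## 1 Introduction

Learners who pool their experience need not want the same thing. Hospitals may share evidence about a drug while treating different populations, and each will want a dose that reflects both the shared evidence and its own patients. Arabzadeh, Grant and Leslie (2024), henceforth AGL, model this as an $\mathcal X$-armed bandit in which each client maximises a mixture of its own objective and the average objective of the federation. Their main result (Theorem 3.8) is a sublinear regret bound for the phased elimination algorithm PF-XAB. All our references are to their arXiv text.

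This article gives a short proof of that bound. A client must sample arms that interest other clients, and these arms may be very poor for it. That cost already determines the rate in the theorem. We may therefore charge the maximal regret for every round before the final commitment, and ask only how long the search takes and where it ends.

### 1.1 Federated Learning and Multi-Armed Bandits

Shi, Shen and Yang (2021) studied the mixed objective for finitely many arms. The sampling schedule of PF-XAB has the same form as theirs, and they observed that it matches the numbers of samples to the mixture weights. This is the proportional allocation of stratified sampling, and our concentration step rests on it. Salgia, Vakili and Zhao (2022) treated personalised kernel bandits using separate exploration and exploitation epochs.

The $\mathcal X$-armed framework is due to Bubeck et al. (2011). Node elimination was analysed for federated problems by Li et al. (2022, 2024), and for batched problems by Feng, Huang and Wang (2022) and Feng (2026). The usual argument builds a global concentration event, shows that the optimum survives, shows that survivors are nearly optimal, and then estimates the regret of each phase. AGL's proof, the only proof of their theorem that we know of, follows this plan. It uses four lemmas, a further lemma of Bubeck et al., and a division of each phase's regret into three parts.

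Our ingredients are familiar, and the contribution is to need fewer of them. The elimination inequalities are the standard ones from the works above. Explore-then-commit accounting is textbook material (Lattimore and Szepesvári, 2020, Chapter 6). Summing failure probabilities phase by phase appears, for example, in Even-Dar, Mannor and Mansour (2006).

### 1.2 Main Contributions

1. We prove the regret bound from one lemma, citing only Hoeffding's inequality. The regret inside a phase is never analysed, and an observation about weights replaces the variance calculation. The personalisation parameter cancels at the outset.
2. We avoid the global concentration event. Only the first phase to fail matters, so one count of nodes controls both the duration of the search and its probability of failure. A failure probability of order $1/T$ per node then suffices, where AGL use $T^{-4}$.
3. We identify three conventions on which the original proof relies (Remarks 2.2, 3.1 and 3.5). Appendix B, which the proof does not use, shows that reverting any one of them to the printed wording makes the theorem false.

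## 2 Preliminaries

This section recalls the model of AGL. We write $[M]=\{1,\dots,M\}$, and the horizon is $T\ge2$.

### 2.1 Problem Formulation

**Clients and local models.** Client $m\in[M]$ has a local objective $\mu_m:\mathcal X\to[0,1]$. In round $t$ it plays $x_{m,t}$ and observes $\mu_m(x_{m,t})$ plus fresh, independent, zero-mean noise $\xi$. We normalise the noise by
$$\mathbb E e^{s\xi}\le e^{s^2/2}\qquad\text{for all }s\in\mathbb R.$$
This covers all noise in $[-1,1]$. AGL's calculations use the stronger bound $e^{s^2/8}$.

**The personalised model.** Given $\alpha\in[0,1]$, client $m$ wishes to maximise
$$\mu'_m=\alpha\mu_m+\frac{1-\alpha}{M}\sum_{k=1}^M\mu_k=\sum_{k=1}^M w_{mk}\,\mu_k,\qquad w_{mk}=\alpha\mathbf 1\{k=m\}+\frac{1-\alpha}{M}.$$
For each $m$, the weights $w_{mk}$ are non-negative and sum to one.

### 2.2 Performance Measure

Let $\mu_m^{\prime*}=\sup_x\mu'_m(x)$, and let $\Delta_m(x)=\mu_m^{\prime*}-\mu'_m(x)\in[0,1]$ be the gap of arm $x$ for client $m$. The cumulative regret is
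$$R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta_m(x_{m,t}).$$

### 2.3 Hierarchical Partitioning of Search Space

The clients share an infinite binary tree. Each node $v$ has a cell $\mathcal P_v\subseteq\mathcal X$. The root has depth $0$ and cell $\mathcal X$, and every cell is the disjoint union of the cells of its two children. To pull $v$ is to play a fixed point $x_v\in\mathcal P_v$, such as the midpoint.

### 2.4 Assumptions

Let $\ell:\mathcal X^2\to[0,\infty)$ be a dissimilarity, meaning that $\ell(x,x)=0$. The ball with centre $c$ and radius $r$ is $\{x:\ell(x,c)\le r\}$.

**Assumption 2.1 (Local Smoothness).** There are $\nu_1,\nu_2>0$ and $\rho\in(0,1)$ such that, writing $\epsilon_h=\nu_1\rho^h$:

- (a) $\ell(x,y)\le\epsilon_h$ whenever $x$ and $y$ share a cell of depth $h$;
- (b) every cell of depth $h$ contains a ball of radius $\nu_2\rho^h$;
- (c) $\Delta_m(y)\le\Delta_m(x)+\max\{\Delta_m(x),\ell(x,y)\}$ for all $m$, $x$ and $y$.

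**Remark 2.2.** AGL print (c) for the local objectives, but their Lemmas 3.5 and 3.6 apply it to the personalised objectives, as stated here. If the local objectives are Lipschitz, in the sense that $\mu_m(x)-\mu_m(y)\le\ell(x,y)$, then so are their mixtures, and both versions hold. In general, the local version alone permits linear regret (Example B.1).

## 3 Algorithm and Analysis

We first restate PF-XAB in the present notation, and then prove the regret bound.

### 3.1 The PF-XAB Algorithm

The algorithm takes a stopping depth $H$. Put
$$n_h=\frac{2\log T}{\epsilon_h^2}.$$
Each client starts with the surviving set $S^m_0=\{\text{root}\}$. Phase $h=1,\dots,H$ has four steps.

1. **Activation.** Client $m$'s active set $A^m_h$ consists of the children of the nodes in $S^m_{h-1}$. The server announces $A_h=\bigcup_mA^m_h$.
2. **Exploration.** Client $m$ pulls each node of $A_h$ exactly $\lceil(1-\alpha)n_h/M\rceil$ times, and each node of $A^m_h$ a further $\lceil\alpha n_h\rceil$ times. Let $\bar\mu_m(v)$ be its average reward from these pulls of $v$. It then plays its locally best active node until the slowest client has finished.
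3. **Aggregation.** From the server's averages, client $m$ forms
$$\bar\mu'_m(v)=\sum_kw_{mk}\,\bar\mu_k(v),\qquad v\in A^m_h,$$
where terms of weight zero are omitted.
4. **Elimination.** With $b_m=\max_{v\in A^m_h}\bar\mu'_m(v)$, client $m$ keeps
$$S^m_h=\{v\in A^m_h:\ \bar\mu'_m(v)>b_m-3\epsilon_h\}.$$

After phase $H$, client $m$ commits to a node of $S^m_H$, for instance the one with the highest estimate. For the analysis we let all $H$ phases finish, even if they run past round $T$. Only the first $T$ rounds count towards regret.

In AGL's notation, $p=h$, $Mf(p)=n_h$ and $B_p=\epsilon_h$. Their elimination margin $\nu_1\rho^h+2B_p$ is therefore $3\epsilon_h$.

**Remark 3.1.** Step 4 compares each node with the best personalised estimate, as specified in AGL's proof of their Lemma 3.5. Their pseudocode instead reuses the node with the best local estimate. With that choice the theorem fails (Example B.2).

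### 3.2 Theoretical Analysis

We need one standard inequality and one lemma. The lemma is proved in Appendix A.

**Fact 3.2 (Hoeffding's Inequality;** see Lattimore and Szepesvári, 2020, Chapter 5**).** Let $\xi_1,\dots,\xi_N$ be independent, with $\mathbb Ee^{s\xi_j}\le e^{s^2/2}$ for all $s$. For real $a_1,\dots,a_N$, not all zero, and $\epsilon>0$,
$$\mathbb P\Big(\Big|\sum_ja_j\xi_j\Big|\ge\epsilon\Big)\le2\exp\Big(-\frac{\epsilon^2}{2\sum_ja_j^2}\Big).$$

We compare each client's surviving set with two deterministic objects. The first is an *optimal path* $v^m_0,v^m_1,\dots$, obtained by starting at the root and always moving to a child on whose cell $\inf\Delta_m=0$. In Assumption 2.1(c), take $y=x_{v^m_h}$ and let $\Delta_m(x)\to0$ within the same cell. By (a), this gives
$$\Delta_m(x_{v^m_h})\le\epsilon_h. \tag{1}$$
The second is the set of *near-optimal nodes*
$$N^m_h=\{v\text{ of depth }h:\ \Delta_m(x_v)\le6\epsilon_h\}.$$

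We say that phase $h$ *succeeds* on the event
$$G_h=\big\{\,v^m_h\in S^m_h\subseteq N^m_h\ \text{ for every }m\,\big\}.$$
By (1), $G_0$ always holds.

**Lemma 3.3 (One Phase).** *Let $1\le h\le H$ and $K_h=2\max_m|N^m_{h-1}|$. On $G_{h-1}$, phase $h$ lasts at most $K_h(n_h+M+1)$ rounds. Moreover,*
$$\mathbb P(G_{h-1}\setminus G_h)\le\frac{2MK_h}{T}.$$

The near-optimality dimension describes how fast $K_h$ can grow.

**Definition 3.4 (Near-optimality Dimension).** The objective $\mu'_m$ has near-optimality dimension at most $d_m\ge0$ if, for some $C$ and every $h\ge0$, at most $C\rho^{-d_mh}$ cells of depth $h$ lie inside $\{\Delta_m\le12\epsilon_h\}$. We use the same $C$ for all clients.

**Remark 3.5.** AGL define $d_m$ by covering $\{\Delta_m\le12\epsilon_h\}$ with balls of radius $\epsilon_h$. Their proof then uses the covering number as the count of cells in Definition 3.4.

This conversion is valid, with a larger $C$, whenever a ball of radius $\epsilon_h$ contains boundedly many centres of the depth-$h$ balls in Assumption 2.1(b). For example, let $\mathcal X\subseteq\mathbb R^D$ and $\ell(x,y)=\|x-y\|^a$ with $a>0$. The centres are more than $(\nu_2\rho^h)^{1/a}$ apart in norm, so comparing volumes gives the bound $(1+2(\nu_1/\nu_2)^{1/a})^D$.

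If the dimension is instead defined by packing balls of radius $\nu_2\rho^h$, as in Bubeck et al. (2011), the conversion is valid for every $\ell$, because the balls in (b) are disjoint. Covering alone does not suffice for an arbitrary dissimilarity (Example B.3).

We can now prove the main result of AGL, with their choice of stopping depth.

**Theorem 3.6 (Regret Upper Bound).** *Suppose that Assumption 2.1 holds. Let $d'=\max_md_m$, and let $H$ be the least integer with $\rho^H\le T^{-1/(d'+3)}$. For every $M\ge1$ and $\alpha\in[0,1]$, PF-XAB satisfies*
$$\mathbb E[R(T)]=\mathcal O\Big(\big(M\,T^{\frac{d'+2}{d'+3}}+M^2\,T^{\frac{d'}{d'+3}}\big)\log T\Big),$$
*where the implied constant depends only on $C$, $d'$, $\nu_1$ and $\rho$. In particular,*
$$\mathbb E[R(T)]=\widetilde{\mathcal O}\big(T^{\frac{d'+2}{d'+3}}\big).$$

*Proof.* If every phase succeeds, each client loses at most $1$ per round before committing and at most $6\epsilon_H$ per round afterwards. Otherwise, some event $G_{h-1}\setminus G_h$ occurs, and the regret is at most $MT$. Lemma 3.3 therefore gives
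$$\mathbb E[R(T)]\le M\sum_{h=1}^HK_h(n_h+M+1)+6MT\epsilon_H+MT\sum_{h=1}^H\frac{2MK_h}{T}. \tag{2}$$

If $v\in N^m_h$, then Assumption 2.1(a) and (c) with $x=x_v$ give $\Delta_m\le12\epsilon_h$ throughout $\mathcal P_v$. (This is the step in Lemma 3 of Bubeck et al., 2011.) Hence $K_h\le2C\rho^{-d'h}$, and so
$$\sum_{h=1}^HK_hn_h\le\frac{4C\log T}{\nu_1^2(1-\rho^2)}\,\rho^{-(d'+2)H},\qquad\sum_{h=1}^HK_h\le2CH\rho^{-d'H}.$$
The choice of $H$ gives $\rho^{-H}<\rho^{-1}T^{1/(d'+3)}$, $H=\mathcal O(\log T)$ and $T\epsilon_H\le\nu_1T^{(d'+2)/(d'+3)}$. Substituting these bounds in (2) proves the theorem. ∎

Inequality (2) uses smoothness only through (1). The same rate therefore holds whenever each client has a path satisfying (1) and $|N^m_h|=\mathcal O(\rho^{-d'h})$. These conditions involve no dissimilarity, and are of the kind used by Grill, Valko and Munos (2015).

## 4 Conclusion

The regret bound for PF-XAB follows from one statement: after a successful phase, the next phase is short and is unlikely to fail. Our accounting ignores the fact that a client's own active nodes are cheap for it to sample. That fact matters for faster rates in special cases, such as $\alpha=1$, but the general rate $T^{(d'+2)/(d'+3)}$ does not need it.

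## A Supplementary Proofs

### A.1 Proof of Lemma 3.3

Condition on any history of the first $h-1$ phases for which $G_{h-1}$ holds. This fixes the active sets and all exploration pulls of phase $h$. For every $m$, we have $v^m_h\in A^m_h$ and $|A^m_h|\le K_h$. The phase therefore lasts at most
$$MK_h\Big\lceil\frac{(1-\alpha)n_h}{M}\Big\rceil+K_h\lceil\alpha n_h\rceil\le K_h(n_h+M+1)$$
rounds.

Fix $m$ and $v\in A^m_h$. Client $k$ pulls $v$ at least $w_{mk}n_h$ times, so each reward enters $\bar\mu'_m(v)$ with a weight $a_j\in[0,1/n_h]$. These weights sum to one, so $\sum_ja_j^2\le1/n_h$. The estimate has mean $\mu'_m(x_v)$, and Fact 3.2 gives
$$\mathbb P\big(|\bar\mu'_m(v)-\mu'_m(x_v)|\ge\epsilon_h\big)\le2e^{-n_h\epsilon_h^2/2}=\frac2T.$$
There are at most $MK_h$ pairs $(m,v)$. Thus, except with conditional probability at most $2MK_h/T$, all these errors are smaller than $\epsilon_h$.

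In that case, (1) shows that for every $m$,
$$\mu_m^{\prime*}-2\epsilon_h\;<\;\bar\mu'_m(v^m_h)\;\le\;b_m\;<\;\mu_m^{\prime*}+\epsilon_h.$$
The ends of this chain differ by $3\epsilon_h$, so $v^m_h$ survives. Every survivor $v$ satisfies
$$\mu'_m(x_v)>\bar\mu'_m(v)-\epsilon_h>b_m-4\epsilon_h>\mu_m^{\prime*}-6\epsilon_h,$$
so $S^m_h\subseteq N^m_h$. Hence $G_h$ holds. Averaging over the histories in $G_{h-1}$ completes the proof. ∎

## B Supplementary Examples

These examples justify the conventions in Remarks 2.2, 3.1 and 3.5. Each reverts one convention to the printed wording and keeps the other two.

Take $M=2$, no noise, and $\mathcal X=[0,1]$, with dyadic cells sampled at their midpoints. Set $\nu_1=1$, $\nu_2=1/4$ and $\rho=1/2$. Unless stated otherwise, $\ell(x,y)=|x-y|$.

**Example B.1 (Smoothness of the Local Objectives Only).** Let $\alpha=0$ and $\mu_2(x)=1-x$. Let $\mu_1(x)=x$, except that $\mu_1(1/3)=1/2$.

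Both local objectives satisfy inequality (c) with their own gaps. For $\mu_2$ this follows from the Lipschitz property. For $\mu_1$, the right-hand side is at least $1$ when $x=1/3$, and otherwise $1-\mu_1(y)\le1-y\le1-\mu_1(x)+|x-y|$.

Both personalised objectives equal $7/12$ at $1/3$ and $1/2$ elsewhere, so $d'=0$. No midpoint equals $1/3$, and therefore $R(T)=T/6$.

**A common lower bound.** For the remaining examples, put $g(x)=\min\{|x-1/3|,\,1/6\}$. Suppose that $\alpha\le1/2$, that $\Delta_2\ge g/4$, and that client 1 never eliminates a cell inside $[1/2,1]$. Then $R(T)=\Omega(T^{3/4})$ for every choice of $H$. This contradicts the rate in Theorem 3.6 for any $d'<1$.

To see this, let $q=\lfloor\frac14\log_2T\rfloor$ and take $T$ large.

- If $H\le q$, every point played is at distance at least $2^{-q}/6$ from $1/3$. Client 2 then loses at least $2^{-q}/24$ in each of the $T$ rounds.
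- If $H>q$, phase $q$ ends within $\mathcal O(8^q\log T)$ rounds, and so before round $T$. In that phase, client 2 pulls each of the $2^{q-1}$ nodes inside $[1/2,1]$ at least $n_q/4\ge4^q$ times. Each pull costs at least $1/24$, for a total of $\Omega(8^q)=\Omega(T^{3/4})$.

**Example B.2 (Comparison with the Locally Best Node).** Let $\alpha=0$, $\mu_1=g/2$ and $\mu_2=1-g$. All objectives are Lipschitz, $\Delta_1=\Delta_2=g/4$, and $d'=0$.

Client 1's locally best active node has its lowest personalised estimate. If that node is the reference in Step 4, client 1 eliminates nothing, and the common lower bound applies.

**Example B.3 (Covering with an Arbitrary Dissimilarity).** Let $\alpha=1/2$, $\mu_1=g$ and $\mu_2=1-g$, so that $\Delta_1=(1/6-g)/2$ and $\Delta_2=g/2$. Let $J=\{g=1/6\}$, which contains $[1/2,1]$. Modify $\ell$ by setting $\ell(x,1)=0$ for $x\in J$.

All objectives are constant on $J$, so they remain Lipschitz. Only the balls centred at $1$ change, so Assumption 2.1 still holds.

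Every ball centred at $1$ now contains $J$. Outside $J$, each set $\{\Delta_m\le\epsilon\}$ lies in at most two intervals of length $\mathcal O(\epsilon)$. It is therefore covered by boundedly many balls of radius $\epsilon/12$, and the covering exponent is $0$ for both clients.

However, every node inside $[1/2,1]$ is optimal for client 1 and is never eliminated. The common lower bound applies again.
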